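# On iterative regularization for variational inequalities of the second kind with potential pseudomonotone operators, without a uniform continuity condition

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider the variational inequality

$$\langle A_0u,v-u\rangle+F_1(v)-F_1(u)\ge\langle f,v-u\rangle$$

on a closed convex subset of a reflexive Banach space. The operator $A_0$ is bounded, potential and pseudomonotone, $F_1$ is convex and lower semicontinuous, and the energy is coercive. The convergence theorem of Badriev, Zadvornov and Ismagilov for iterative regularization requires a known modulus of continuity of $A_0$ on bounded sets. We remove this requirement by averaging the operator values. A step of the resulting process uses one convex subproblem and one value of $A_0$ at a random point. It uses no constants of the problem and no values of the energy. If the regularized functionals converge uniformly and their successive differences are summable, then almost surely the iterates are bounded and all their weak limit points are solutions. A deterministic version uses values of the potential. For monotone operators in a Hilbert space, under one more summability condition, the whole sequence converges weakly.

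**Mathematics Subject Classification:** 65K15; 47J20; 47J25; 49J40.

**Keywords:** variational inequality of the second kind, pseudomonotone operator, iterative regularization, averaging, reflexive Banach space.

## 1. Introduction

Let $M$ be a closed convex set in a reflexive Banach space $V$, and let $f\in V^*$. We look for $u\in M$ such that

$$\langle A_0u,v-u\rangle+F_1(v)-F_1(u)\ge\langle f,v-u\rangle\qquad\forall v\in M.\tag{1}$$

Here $A_0$ is a potential operator, pseudomonotone in the sense of Brezis, and $F_1$ is convex. Such problems arise in nonlinear seepage and in the theory of soft shells. Badriev, Zadvornov and Ismagilov [3] replaced $F_1$ by regularizations $F_{\varepsilon_n}$ and studied the process

$$\langle J(u_{n+1}-u_n),v-u_{n+1}\rangle+\tau\big(F_{\varepsilon_n}(v)-F_{\varepsilon_n}(u_{n+1})\big)\ge\tau\langle f-A_0u_n,v-u_{n+1}\rangle\quad\forall v\in M,\tag{2}$$

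where $J$ is a duality operator. Their main result [3, Theorem 2.1] says that the iterates are bounded and that their weak limit points solve (1). Besides coercivity, it assumes the following.

- (a) $\|A_0u-A_0v\|\le\mu(R)\Phi(\|u-v\|)$ for $\|u\|,\|v\|\le R$, where the modulus $\Phi$ is also the gauge of $J$.
- (b) $\tau$ is less than 1 and less than a bound computed from $\mu$, $\Phi$ and a level set of the energy.
- (c) $V^*$ is uniformly convex.
- (d) The functionals $F_\varepsilon$ have a common Lipschitz constant.
- (e) The errors $\sup|F_{\varepsilon_n}-F_1|$ are summable.

We obtain the same conclusion without (a)–(d), and with a weaker form of (e) that lets the errors decay arbitrarily slowly. What remains are hypotheses of the existence theory, together with potentiality. In particular, $A_0$ need not be norm continuous. The result concerns a modification of (2), in which the step is relaxed and $A_0u_n$ is replaced by a running average of operator values. The norm may have to be replaced by an equivalent one. The conclusion holds almost surely when the evaluation points are random, and always under a deterministic rule that in general needs values of the potential. Section 4 gives a seepage problem that is covered by our theorem and on which (2) cycles.

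Later work on processes of type (2) includes variable steps [4] and convex problems with a Hölder derivative in Banach spaces [5]. The line search methods of Salzo [17] treat convex problems in a Hilbert space whose gradient is uniformly continuous on weakly compact sets. For nonconvex problems in a Hilbert space, the general theorem of Azmi and Bernreuther on weak limit points [2, Theorem 1] assumes a Lipschitz, weak-to-strong continuous gradient. The methods of [10, 13] allow nonsmooth functionals, but they work in Hilbert spaces and need function values and inner loops.

Several ingredients of our process are known. The averaging recursion and the form of the Lyapunov function come from Ruszczyński [15, 16]. The theorem of [16] is finite-dimensional, and it assumes that the iterates are bounded and that the critical values contain no interval. Evaluation at a random point of a segment is used in [20, 9] to bound the cost of finding approximately stationary points; see [6, 12] for constrained and composite versions. The restarts are the expanding truncations of stochastic approximation [7]. The new parts are a discrete energy inequality valid for non-Hilbert norms, a step rule that needs no uniform convexity, and the passage to weak limits in the averaged operator values by pseudomonotonicity alone.

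## 2. The case of a reflexive Banach space

Let $V$ be a real reflexive Banach space and $M\subset V$ a nonempty closed convex set. We assume that $A_0:V\to V^*$ is pseudomonotone. This means that it is bounded on bounded sets and that

$$x_k\rightharpoonup x,\quad\limsup_k\langle A_0x_k,x_k-x\rangle\le0\ \Longrightarrow\ \liminf_k\langle A_0x_k,x_k-v\rangle\ge\langle A_0x,x-v\rangle\quad\forall v\in V.\tag{3}$$

Applying (3) to a norm convergent sequence shows that $A_0$ is demicontinuous. We also assume that $A_0$ has a potential $F_0$:

$$F_0(v)-F_0(u)=\int_0^1\langle A_0(u+t(v-u)),v-u\rangle\,dt\qquad\forall u,v\in V.\tag{4}$$

Thus $F_0$ is Lipschitz on bounded sets. Let $F_1:M\to\mathbb R$ be convex and lower semicontinuous, put $H=F_1-\langle f,\cdot\rangle$ and $F=F_0+H$, and suppose that

$$\{u\in M:F(u)\le c\}\ \text{ is bounded for every }c\in\mathbb R.\tag{5}$$

The regularizations $F_{\varepsilon_n}:M\to\mathbb R$ are convex and lower semicontinuous, and they satisfy

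$$c_n:=\sup_M|F_{\varepsilon_n}-F_1|\to0,\qquad \sum_n\delta_n<\infty,\quad\text{where }\delta_n:=\sup_M|F_{\varepsilon_{n+1}}-F_{\varepsilon_n}|.\tag{6}$$

Write $H_n=F_{\varepsilon_n}-\langle f,\cdot\rangle$ and $\bar c=\sup_nc_n<\infty$. The hypotheses of [3, Theorem 2.1] imply (3)–(6); in particular, (e) implies (6) because $\delta_n\le c_n+c_{n+1}$. Unlike (e), condition (6) survives if each $\varepsilon_n$ is repeated any finite number of times.

We use a strictly convex norm with the Kadec–Klee property: $x_k\rightharpoonup x$ and $\|x_k\|\to\|x\|$ imply $x_k\to x$. This does not restrict $V$, since every reflexive space has an equivalent locally uniformly convex norm [18]. Fix $q\ge2$, and put $\Psi(w)=\|w\|^q/q$ and $J=\partial\Psi$. Every $j\in Jw$ satisfies $\langle j,w\rangle=\|w\|^q$ and $\|j\|=\|w\|^{q-1}$.

**The process.** Take any $\tau>0$ and $u_0\in M$, and set $g_0=A_0u_0$, $\ell_0=1$. Given $u_n,g_n,\ell_n$, let $y_n$ be the unique minimizer over $M$ of

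$$L_n(v)=\langle g_n,v-u_n\rangle+H_n(v)+\tau^{-1}\Psi(v-u_n),$$

and put $d_n=y_n-u_n$. Since $\Psi$ is continuous, the subdifferential sum rule gives $j_n\in Jd_n$ such that

$$H_n(v)-H_n(y_n)\ge\langle s_n,v-y_n\rangle\quad\forall v\in M,\qquad s_n:=-g_n-\tau^{-1}j_n.\tag{7}$$

This is the subproblem (2) with $g_n$ in place of $A_0u_n$. Next choose $\theta_n\in(0,1]$ and $t_n\in[0,1]$.

If $\|u_n+\theta_nd_n-u_0\|>\ell_n$, the step is a *restart*: $u_{n+1}=u_0$, $g_{n+1}=g_0$, $\ell_{n+1}=\ell_n+1$. Otherwise the step is *regular*: $\ell_{n+1}=\ell_n$ and

$$u_{n+1}=u_n+\theta_nd_n,\qquad z_n=u_n+t_n\theta_nd_n,\qquad g_{n+1}=(1-\theta_n)g_n+\theta_nA_0z_n.\tag{8}$$

Without restarts, the choice $\theta_n=t_n=1$ would give (2). For a regular step we write

$$\xi_n=A_0z_n,\qquad E_n=\langle\xi_n-g_n,d_n-d_{n+1}\rangle,\qquad\zeta_n=F_0(u_{n+1})-F_0(u_n)-\theta_n\langle\xi_n,d_n\rangle.$$

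The numbers $\theta_n$ follow one of two rules.

**(A)** Let $T_n=1+\theta_0+\dots+\theta_{n-1}$. Call a regular step $i$ *marked* if $E_i>T_i^{-2}$, and let $k_n-1$ be the number of marked steps $i<n$. Put $\theta_n=(k_nT_n)^{-2}$. Note that $E_{n-1}$ is known once $y_n$ has been found.

**(B)** The sequence $\theta_n$ is fixed in advance, with $\sum\theta_n=\infty$ and $\sum\theta_n^{q/(q-1)}<\infty$, and for some $\kappa>0$ the norm satisfies

$$\Psi(w')\ge\Psi(w)+\langle j,w'-w\rangle+\kappa\|w'-w\|^q\qquad\forall w,w'\in V,\ j\in Jw.\tag{9}$$

Rule (A) is available in every reflexive space. Inequality (9) holds when the modulus of convexity has power type $q$ [19]. Every superreflexive space has such an equivalent norm for some $q$ [14], so rule (B) is available in all the spaces considered in [3].

The numbers $t_n$ also follow one of two rules.

**(R)** The $t_n$ are independent and uniformly distributed on $[0,1]$.

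**(D)** At every regular step $\zeta_n\le K\theta_n^2$, where $K\ge0$ is fixed.

By (4) and demicontinuity, some $t_n$ gives $\zeta_n=0$. If $K>0$, a scan of the dyadic points therefore finds an admissible $t_n$ in finitely many trials. If $A_0$ is monotone, then $t_n=1$ always satisfies (D).

Recall that $A_0$ is of type $(S)_+$ if the premise of (3) implies $x_k\to x$ in norm.

**Theorem 2.1.** *Let conditions (3)–(6) hold, and let $\theta_n$ follow rule (A) or rule (B). The following statements hold always under rule (D), and with probability one under rule (R).*

1. *There are finitely many restarts, the sequences $\{u_n\}$ and $\{g_n\}$ are bounded, $\sum\theta_n=\infty$, and $\sum\theta_n\|d_n\|^q<\infty$.*
2. *Every weak limit point of $\{u_n\}$ solves (1).*
3. *If $A_0$ is of type $(S)_+$, every weakly convergent subsequence of $\{u_n\}$ converges in norm.*

*Proof.* **Step 1: the subproblem.** We denote by $C_R$ various non-random constants that depend on $R$ but not on $n$. The functional $H$ has a continuous affine minorant, and $|H_n-H|\le\bar c$. Hence the inequality $L_n(y_n)\le L_n(u_0)$ gives

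$$\|u_n\|,\|g_n\|\le R\ \Longrightarrow\ \|y_n\|\le C_R.\tag{10}$$

Let $\chi_n^R=1$ if step $n$ is regular and $\|u_n\|,\|g_n\|\le R$, and let $\chi_n^R=0$ otherwise. If $\chi_n^R=1$, then $y_n$, $u_{n+1}$, $z_n$, $\xi_n$, $g_{n+1}$ and $y_{n+1}$ are successively bounded in terms of $R$. Therefore

$$\|\xi_n-g_n\|+|E_n|\le C_R,\qquad|\zeta_n|\le C_R\theta_n\qquad\text{if }\chi_n^R=1.\tag{11}$$

We also need continuous dependence on the data.

**Lemma 2.1.** *Let $x_k\to x$ in $V$ and $\gamma_k\to\gamma$ in $V^*$. Let $G_k,G:M\to\mathbb R$ be convex and lower semicontinuous, with $G_k\to G$ uniformly. Then the minimizers $w_k$ over $M$ of $\langle\gamma_k,v-x_k\rangle+G_k(v)+\tau^{-1}\Psi(v-x_k)$ converge in norm to the minimizer $w$ of $L(v)=\langle\gamma,v-x\rangle+G(v)+\tau^{-1}\Psi(v-x)$.*

*Proof.* The $w_k$ are bounded, as in (10), and the functionals converge to $L$ uniformly on bounded subsets of $M$. So $\{w_k\}$ is a minimizing sequence for $L$, and $w_k\rightharpoonup w$ because the minimizer is unique. Both $\tau^{-1}\Psi(\cdot-x)$ and the remaining part of $L$ are weakly lower semicontinuous, and their sum converges to $L(w)$ along $\{w_k\}$. Hence $\|w_k-x\|\to\|w-x\|$, and the Kadec–Klee property applies. $\square$

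**Step 2: the energy inequality.** Put

$$\varphi_n=L_n(y_n),\qquad P_n=F_0(u_n)-\varphi_n,\qquad W_n=P_n+2H_n(u_n).$$

Since $\varphi_n\le L_n(u_n)=H_n(u_n)$, we have

$$W_n\ge F(u_n)-\bar c.\tag{12}$$

Let step $n$ be regular, and put

$$D_n=\Psi(d_{n+1})-\Psi(d_n)-\langle j_n,d_{n+1}-d_n\rangle\ge0,\qquad\omega_n=\theta_nE_n-\tau^{-1}D_n.$$

Inequality (7) with $v=y_{n+1}$ and the identity $y_{n+1}-y_n=d_{n+1}-d_n+\theta_nd_n$ give

$$\begin{aligned}\varphi_{n+1}-\varphi_n&\ge\langle g_{n+1}-g_n,d_{n+1}\rangle+\langle g_n+s_n+\tau^{-1}j_n,d_{n+1}-d_n\rangle+\theta_n\langle s_n,d_n\rangle+\tau^{-1}D_n-\delta_n\\&=\theta_n\langle\xi_n-g_n,d_{n+1}\rangle+\theta_n\langle s_n,d_n\rangle+\tau^{-1}D_n-\delta_n.\end{aligned}$$

We subtract this from $F_0(u_{n+1})-F_0(u_n)=\theta_n\langle\xi_n,d_n\rangle+\zeta_n$ and use $\langle g_n,d_n\rangle=-\langle s_n,d_n\rangle-\tau^{-1}\|d_n\|^q$. The result is

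$$P_{n+1}-P_n\le-2\theta_n\langle s_n,d_n\rangle-\tau^{-1}\theta_n\|d_n\|^q+\omega_n+\zeta_n+\delta_n.\tag{13}$$

Convexity and (7) with $v=u_n$ give

$$H_{n+1}(u_{n+1})-H_n(u_n)\le\theta_n\big(H_n(y_n)-H_n(u_n)\big)+\delta_n\le\theta_n\langle s_n,d_n\rangle+\delta_n.\tag{14}$$

Let $\bar\zeta_n=\zeta_n$ under (R) and $\bar\zeta_n=K\theta_n^2$ under (D). Adding twice (14) to (13), we obtain

$$W_{n+1}-W_n\le-\tau^{-1}\theta_n\|d_n\|^q+e_n,\qquad e_n:=\max\{\omega_n,0\}+\bar\zeta_n+3\delta_n.\tag{15}$$

At restarts we put $\zeta_n=\omega_n=e_n=0$.

**Step 3: the errors.** We show that, always under (D) and almost surely under (R),

$$\sum_n\chi_n^Re_n\ \text{ converges for every integer }R\ge1.\tag{16}$$

Under (A) we have $T_{n+1}\le2T_n$, so

$$\sum_n\theta_n^2\le\sum_n\theta_nT_n^{-2}\le2\sum_n\big(T_n^{-1}-T_{n+1}^{-1}\big)\le2.$$

At an unmarked regular step $\omega_n\le\theta_nT_n^{-2}$. At a marked step with $\chi_n^R=1$, estimate (11) gives $\omega_n\le C_Rk_n^{-2}$, and different marked steps have different values of $k_n$.

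Under (B), if $\chi_n^R=1$, then (9), (11) and Young's inequality give

$$\omega_n\le C_R\theta_n\|d_{n+1}-d_n\|-\tau^{-1}\kappa\|d_{n+1}-d_n\|^q\le C_R\theta_n^{q/(q-1)}.$$

Moreover, $\theta_n^2\le\theta_n^{q/(q-1)}$.

Under either rule, then, $\sum\chi_n^R\max\{\omega_n,0\}<\infty$, and $\sum\theta_n^2$ has a non-random bound. This proves (16) under (D).

Under (R), the quantities $u_n,g_n,y_n,\theta_n,\chi_n^R$ are strongly measurable functions of $t_0,\dots,t_{n-1}$. This follows by induction from Lemma 2.1 and the Pettis measurability theorem, because the demicontinuous operator $A_0$ maps separable sets to separable sets. By (4),

$$\mathbb E\,[\chi_n^R\zeta_n\mid t_0,\dots,t_{n-1}]=0.$$

By (11), the partial sums of $\sum\chi_n^R\zeta_n$ form a martingale bounded in $L_2$, so they converge almost surely. This proves (16). From now on we fix a trajectory on which (16) holds.

**Step 4: boundedness.** By (6) there is a number $\overline W$ such that $W_n\le\overline W$ whenever $(u_n,g_n)=(u_0,g_0)$. By (5) and (12), the set

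$$S=\{u\in M:F(u)\le\overline W+1+\bar c\}$$

contains $u_0$ and lies in a ball $\|u\|\le R_1$. Choose an integer $R\ge R_1$ that bounds $\|A_0\|$ on this ball.

Suppose that there are infinitely many restarts. Then we can choose $N$ with $(u_N,g_N)=(u_0,g_0)$ so large that

$$\ell_N\ge2R+C_R,\qquad\sum_{i=N}^n\chi_i^Re_i\le1\quad\forall n\ge N,$$

where $C_R$ is the constant in (10). Assume that $u_i\in S$ and $\|g_i\|\le R$ for $N\le i\le n$; this is true for $n=N$. By (10), the steps $N,\dots,n$ are regular and have $\chi_i^R=1$. Then (15) gives $W_{n+1}\le\overline W+1$, so $u_{n+1}\in S$ by (12). The point $z_n$ lies between $u_n$ and $u_{n+1}$, so $\|\xi_n\|\le R$ and $\|g_{n+1}\|\le R$. By induction all steps $n\ge N$ are regular, which is a contradiction.

So there is an index, again denoted by $N$, such that $(u_N,g_N)=(u_0,g_0)$ and all steps $n\ge N$ are regular. For these $n$, the points $u_n$ and $z_n$ lie within distance $\ell_N$ of $u_0$. Hence $\xi_n$, $g_n$ and $y_n$ are bounded, and for some $R$ we have $\chi_n^R=1$ for all $n\ge N$. Thus $\sum e_n$ converges. The sequence $W_n$ is bounded below by (12), and (15) yields

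$$\sum_n\theta_n\|d_n\|^q<\infty.\tag{17}$$

**Step 5: divergence of $\sum\theta_n$.** Only rule (A) needs a proof. Suppose that $\sum\theta_n<\infty$. Then $u_n$ and $g_n$ converge in norm by (8), and so does $y_n$ by Lemma 2.1. Therefore $E_n\to0$, while $T_n^{-2}$ stays away from zero. Only finitely many steps are marked, so $\theta_n=(k_nT_n)^{-2}$ stays away from zero, a contradiction. Statement 1 is proved.

**Step 6: localization of the averages.** Define finitely supported probability measures $\mu_n$ and numbers $r_n$, for $n\ge N$, by

$$\mu_N=\mathbf 1_{u_N},\quad\mu_{n+1}=(1-\theta_n)\mu_n+\theta_n\mathbf 1_{z_n},\qquad r_N=0,\quad r_{n+1}=(1-\theta_n)r_n+\theta_n\|d_n\|,$$

where $\mathbf 1_z$ is the unit mass at $z$. Then

$$g_n=\int A_0z\,d\mu_n(z),\qquad\int\|z-u_n\|\,d\mu_n(z)\le r_n.$$

The inequality follows by induction, since $u_n$ and $z_n$ both lie within distance $\theta_n\|d_n\|$ of $u_{n+1}$. By convexity,

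$$r_{n+1}^q\le(1-\theta_n)r_n^q+\theta_n\|d_n\|^q.\tag{18}$$

Hence $r_n^q\le r_m^q\prod_{i=m}^{n-1}(1-\theta_i)+\sum_{i\ge m}\theta_i\|d_i\|^q$ for $n>m\ge N$. Together with (17) and $\sum\theta_n=\infty$, this gives $r_n\to0$.

The next lemma shows that (3) passes to such averages. Treating the negative part of $\langle A_0z,z-x\rangle$ separately is a device from the theory of pseudomonotone evolution equations; compare [11].

**Lemma 2.2.** *Let $x_k\rightharpoonup x$, and let $\lambda_k$ be finitely supported probability measures on one bounded set $B$ with $\int\|z-x_k\|\,d\lambda_k\to0$. Put $\gamma_k=\int A_0z\,d\lambda_k$, and suppose that $\limsup_k\langle\gamma_k,x_k-x\rangle\le0$. Then*

$$\liminf_k\langle\gamma_k,x_k-v\rangle\ge\langle A_0x,x-v\rangle\qquad\forall v\in V,\tag{19}$$

*and $\gamma_k\rightharpoonup A_0x$. If $A_0$ is of type $(S)_+$, then $x_k\to x$ in norm.*

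*Proof.* Let $h$ be a bounded function on $B$, and let $\pi_k\ge0$ satisfy $\int\pi_k\,d\lambda_k\to0$. Then there are points $w_k\in B$ with

$$\pi_k(w_k)\to0,\qquad h(w_k)\le\int h\,d\lambda_k+o(1).\tag{20}$$

Indeed, put $\sigma_k=(\int\pi_k\,d\lambda_k+1/k)^{1/2}$, and let $w_k$ minimize $h+\pi_k/\sigma_k$ on the support of $\lambda_k$. The minimum is at most $\int h\,d\lambda_k+\sigma_k$, which gives both assertions.

Put $a(z)=\langle A_0z,z-x\rangle$. Every sequence $w_k\rightharpoonup x$ satisfies $\liminf a(w_k)\ge0$, for otherwise (3) with $v=x$ would fail on a subsequence. Applying (20) with $h=\min\{a,0\}$ and $\pi_k(z)=\|z-x_k\|$, we obtain $\int\min\{a,0\}\,d\lambda_k\to0$. Since $A_0$ is bounded on $B$,

$$\int\langle A_0z,z-v\rangle\,d\lambda_k=\langle\gamma_k,x_k-v\rangle+o(1)\qquad\forall v\in V.$$

Taking $v=x$ gives $\limsup\int a\,d\lambda_k\le0$. Hence $\int|a|\,d\lambda_k\to0$.

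Now apply (20) with $h(z)=\langle A_0z,z-v\rangle$ and $\pi_k(z)=\|z-x_k\|+|a(z)|$. The resulting points satisfy $w_k\rightharpoonup x$ and $a(w_k)\to0$. By (3), $\liminf h(w_k)\ge\langle A_0x,x-v\rangle$, and (19) follows. In the $(S)_+$ case $w_k\to x$, and so $x_k\to x$.

Finally, $\langle\gamma_k,x_k-x\rangle\to0$, so (19) gives $\liminf\langle\gamma_k-A_0x,x-v\rangle\ge0$ for all $v$. This means that $\gamma_k\rightharpoonup A_0x$. $\square$

**Step 7: passage to the limit.** For $n>N$ put

$$\rho_n=\Big(\frac1n+\sum_{i\ge n}\theta_i\|d_i\|^q\Big)^{1/q},$$

so that $\rho_n\to0$. Let $\nu(n)$ be the first index $i\ge n$ with $\|d_i\|\le\rho_n$. It exists by (17), because $\sum\theta_i=\infty$. Then

$$\|u_{\nu(n)}-u_n\|\le\sum_{n\le i<\nu(n)}\theta_i\|d_i\|\le\rho_n^{1-q}\sum_{i\ge n}\theta_i\|d_i\|^q\le\rho_n.\tag{21}$$

Let $u_{n_k}\rightharpoonup u^*$, and put $\nu_k=\nu(n_k)$. Then $u^*\in M$ and $d_{\nu_k}\to0$, and both $u_{\nu_k}$ and $y_{\nu_k}$ converge weakly to $u^*$. By (7), for $v\in M$,

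$$\langle g_n,u_n-v\rangle\le H(v)-H(y_n)+2c_n+\tau^{-1}\|d_n\|^{q-1}\|y_n-v\|+\|g_n\|\,\|d_n\|.$$

Since $H$ is weakly lower semicontinuous on $M$,

$$\limsup_k\langle g_{\nu_k},u_{\nu_k}-v\rangle\le H(v)-H(u^*)\qquad\forall v\in M.\tag{22}$$

Taking $v=u^*$ and using Step 6, we see that Lemma 2.2 applies to $x_k=u_{\nu_k}$ and $\lambda_k=\mu_{\nu_k}$. Inequalities (19) and (22) give

$$\langle A_0u^*,u^*-v\rangle\le H(v)-H(u^*)\qquad\forall v\in M,$$

which is (1). In the $(S)_+$ case $u_{\nu_k}\to u^*$, and then $u_{n_k}\to u^*$ by (21). For later use we record that

$$u_{\nu_k}\rightharpoonup u^*,\qquad g_{\nu_k}\rightharpoonup A_0u^*.\tag{23}$$

The theorem is proved. $\square$

**Remark 2.1.** Summing (18) gives $\sum\theta_nr_n^q<\infty$. Therefore

$$\min_{N\le i\le n}\big(\|d_i\|^q+r_i^q\big)\le\frac{C}{\theta_N+\dots+\theta_n},$$

where $C$ depends on the trajectory. Both quantities on the left are computable. The first is the residual for the averaged operator value, and the second bounds the mean radius of averaging.

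**Remark 2.2.** Under rule (R), statements 1 and 2 extend to a class of discontinuous operators. Let $V$ be separable, and let $F_0$ be Lipschitz on bounded sets and regular in the sense of Clarke [8], with generalized directional derivative $F_0^\circ$. Let $A_0$ be a Borel selection of $\partial F_0$ that satisfies (3) with $-F_0^\circ(x;v-x)$ on the right-hand side.

Identity (4) still holds. Indeed, wherever $F_0$ is differentiable along a segment, regularity forces all its subgradients to agree in that direction. Measurability in Step 3 is now immediate, and the proof of (19) is unchanged apart from its right-hand side. So, under (5) and (6), almost surely every weak limit point solves the variational–hemivariational inequality

$$F_0^\circ(u;v-u)+F_1(v)-F_1(u)\ge\langle f,v-u\rangle\qquad\forall v\in M.$$

## 3. The case of a Hilbert space

Let $V=V^*$ be a Hilbert space with scalar product $(\cdot,\cdot)$, and take $q=2$, so that $j_n=d_n$. Weak convergence of the whole sequence (2) is proved in [3, Theorem 3.1] under (e), when $\|A_0u-A_0v\|^2\le L\,(A_0u-A_0v,u-v)$ and $\tau<2/L$. For our process, monotonicity of the potential operator suffices. Results of this kind are classical for subgradient methods [1]. The point here is that the process of Section 2 needs no change to benefit from monotonicity.

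**Theorem 3.1.** *In addition to the hypotheses of Theorem 2.1, let $V$ be a Hilbert space, let $q=2$, and let $A_0$ be monotone. Suppose that $\sum\theta_nc_n<\infty$, which is true in particular under (e). Then $\{u_n\}$ converges weakly to a solution of (1), always under (D) and with probability one under (R).*

*Proof.* Fix a trajectory satisfying (16), and let $n\ge N$. Let $u^*$ be any solution of (1). Since $F_0$ is convex, $u^*$ minimizes $F$ on $M$. Put

$$Q_n=\tfrac12\|u_n-u^*\|^2-\tau(g_n,u_n-u^*),\qquad\Lambda_n(u^*)=Q_n+\tau\big(P_n+H_n(u_n)\big).$$

From (8), the identity $d_n+\tau g_n=-\tau s_n$ and the boundedness of the iterates, we obtain

$$Q_{n+1}-Q_n=-\tau\theta_n(\xi_n+s_n,u_n-u^*)+\tau\theta_n(s_n,d_n)+\theta_n\|d_n\|^2+O(\theta_n^2).$$

We have $\|z_n-u_n\|=O(\theta_n)$, and $F_0$ is convex and Lipschitz on bounded sets. Hence

$$(\xi_n,u_n-u^*)\ge F_0(u_n)-F_0(u^*)-O(\theta_n).$$

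By (7),

$$(s_n,u_n-u^*)\ge H_n(y_n)-H_n(u^*)-(s_n,d_n).$$

Moreover, $F_0(u_n)+H_n(u_n)\ge F_0(u^*)+H_n(u^*)-2c_n$. Combining these estimates, we find

$$Q_{n+1}-Q_n\le-\tau\theta_n\big(H_n(y_n)-H_n(u_n)\big)+2\tau\theta_n(s_n,d_n)+\theta_n\|d_n\|^2+2\tau\theta_nc_n+O(\theta_n^2).$$

Adding (13) and the first inequality in (14), both multiplied by $\tau$, gives

$$\Lambda_{n+1}(u^*)-\Lambda_n(u^*)\le\tau e_n+2\tau\theta_nc_n+C\theta_n^2.$$

The right-hand sides form a convergent series, and $\Lambda_n(u^*)\ge Q_n+\tau F_0(u_n)$ is bounded below. So $\Lambda_n(u^*)$ has a finite limit.

We finish with an argument of Opial type. Let $u^*$ and $u^{**}$ be weak limit points of $\{u_n\}$; both solve (1) by Theorem 2.1. Up to a constant, $\Lambda_n(u^{**})-\Lambda_n(u^*)$ equals $(u_n-\tau g_n,u^*-u^{**})$, so this scalar product converges. Computing its limit along the sequences (23) for $u^*$ and for $u^{**}$, we obtain

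$$\|u^*-u^{**}\|^2=\tau(A_0u^*-A_0u^{**},u^*-u^{**}).$$

Adding the inequalities (1) for the two solutions shows that the right-hand side is nonpositive. Thus $u^*=u^{**}$, and the bounded sequence $\{u_n\}$ converges weakly. $\square$

## 4. Application to seepage problems with a limiting gradient

Let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain whose boundary is divided into parts $\Gamma_0$ and $\Gamma_1$, with $\operatorname{mes}\Gamma_0>0$. For $1<p<\infty$ put

$$V=\{v\in W_p^1(\Omega):v=0\text{ on }\Gamma_0\},\qquad\|v\|=\|\nabla v\|_{L_p},\qquad M=\{v\in V:v\ge0\text{ on }\Gamma_1\}.$$

This norm satisfies (9) with $q=\max\{p,2\}$; see [19].

Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\psi(0)=0$, and let $b:\mathbb R\to\mathbb R$ be continuous. Assume that, for some positive constants $a_i$ and some $0\le\sigma<p-1$,

$$a_1r^{p-1}-a_2\le\psi(r)\le a_3(1+r^{p-1}),\qquad|b(r)|\le a_4(1+|r|^\sigma).\tag{24}$$

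Given $\vartheta,\beta\ge0$, define

$$\langle A_0u,v\rangle=\int_\Omega\psi(|\nabla u|)\frac{\nabla u\cdot\nabla v}{|\nabla u|}\,dx+\int_{\Gamma_1}b(u)v\,ds,\qquad F_1(v)=\vartheta\int_\Omega(|\nabla v|-\beta)^+dx,$$

where the first integrand is zero if $\nabla u=0$. The seepage law consists of the continuous part $\psi$ and a jump of size $\vartheta$ at the limiting gradient $\beta$. The problem in [3, Section 4] has $b=0$ and imposes a bound on the difference quotients of $\psi$. We impose no such bound, and the boundary flux $b$ may be nonmonotone. We regularize by

$$F_\varepsilon(v)=\int_\Omega G_\varepsilon(|\nabla v|)\,dx,\qquad G_\varepsilon(r)=\vartheta\int_0^r\min\{1,(\rho-\beta)^+/\varepsilon\}\,d\rho.$$

These functionals are convex and differentiable.

**Theorem 4.1.** *Under the above assumptions on $\psi$ and $b$, Theorem 2.1 applies for every $f\in V^*$, every $\tau>0$ and every nonincreasing positive sequence $\varepsilon_n\to0$. If $p=2$, $b$ is nondecreasing and $\sum\theta_n\varepsilon_n<\infty$, then Theorem 3.1 also applies.*

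*Proof.* The volume part of $A_0$ is bounded, continuous and monotone, and hence pseudomonotone. The boundary part maps weakly convergent sequences to norm convergent ones, because the trace operator $V\to L_p(\Gamma_1)$ is compact. So the sum satisfies (3). Identity (4) holds with

$$F_0(u)=\int_\Omega\int_0^{|\nabla u|}\psi(r)\,dr\,dx+\int_{\Gamma_1}\int_0^ub(r)\,dr\,ds.$$

Condition (5) follows from (24), since $\sigma+1<p$.

Put $G_0(r)=\vartheta(r-\beta)^+$. Direct integration gives $0\le G_{\varepsilon'}-G_\varepsilon\le\vartheta(\varepsilon-\varepsilon')/2$ for $0\le\varepsilon'\le\varepsilon$. Hence

$$c_n\le\tfrac12\vartheta\varepsilon_n\operatorname{mes}\Omega,\qquad\sum_n\delta_n\le\tfrac12\vartheta\varepsilon_0\operatorname{mes}\Omega,$$

which proves (6). If $b$ is nondecreasing, then $A_0$ is monotone, and the last assertion follows. $\square$

**Example 4.1.** Take $\Omega=(0,1)$, $\Gamma_0=\{0\}$, $\Gamma_1=\{1\}$, $p=2$, $b=0$, $\vartheta=0$, and

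$$\psi(r)=r+\sum_{k\ge1}2^k\min\{1,(r-2^k)^+\}.$$

This function is continuous and strictly increasing, and $r\le\psi(r)\le3r$. So Theorems 2.1 and 3.1 apply. Identify $V$ with $L_2(0,1)$ through $v\mapsto v'$. On nonnegative functions $A_0$ acts as $w\mapsto\psi(w)$.

Condition (a) fails for all $\mu$ and $\Phi$. To see this, take the functions equal to $2^k$ and to $2^k+1$ on a set of measure $4^{-k}$, and to zero elsewhere. Their norms are at most 2 and their distance is $2^{-k}$, but the distance between their images exceeds 1.

The process (2), with $J$ the identity, also fails. Let $I_k$, $k\ge1$, be disjoint intervals of length $8^{-k}$. Put $w^*=2^k+\frac12$ on $I_k$ and $w^*=0$ elsewhere, and let $f=\psi(w^*)$. Then $w^*\in L_2(0,1)$ is the unique solution. Given $\tau\in(0,1)$, put $s=\tau2^{k-1}/(2-\tau)$, with $k$ so large that $\frac12\le s\le2^{k-1}-\frac12$. On $I_k$ we have

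$$\tau\big(\psi(w^*\pm s)-\psi(w^*)\big)=\pm\tau(s+2^{k-1})=\pm2s.$$

Hence (2) interchanges the two elements of $M$ that equal $w^*\pm s$ on $I_k$ and $w^*$ elsewhere. Thus for every $\tau\in(0,1)$ there is a starting point from which no weak limit point of (2) is a solution. From the same point and with the same $\tau$, the process of Section 2 with rule (A) and $t_n=1$ converges weakly to $w^*$.
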